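# A Random View Split Is a Feature Weighting: Sharp Equivalences for Multi-view SVMs and PAC-Bayes Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-view algorithms are often applied to single-view data by dividing the features at random. This can improve accuracy, although the division carries no information about the data. This paper identifies what such a split does. We prove that the randomly split multi-view support vector machine attains nearly the same objective and risk as a single-view machine whose kernel weights each feature by one minus its ridge leverage score. Furthermore, the view-consistency prior of multi-view PAC-Bayes analysis can be exchanged for a diagonal prior with weights of the same form, simultaneously for all posteriors within a divergence budget. Both results hold at every strength of the agreement penalty and allow arbitrary dependence among the features. For $n$ features of size $O(n^{-1/2})$, the first requires a norm penalty $\lambda_1\gg 1/n$ and the second a budget $o(n/\ln n)$. Explicit examples show that both thresholds are sharp.

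*Key words:* Multi-view Learning, Random Feature Split, PAC-Bayes Analysis, Leverage Scores

## 1. Introduction

Many datasets have no natural division into views. A document may be a single bag of words, and a medical record a single list of measurements. A common remedy is to assign the features to two views at random and run a multi-view algorithm anyway. Gains from this practice have been reported for co-training [1] and for co-regularized regression [2].

The theory of multi-view learning usually takes the views as given. It either assumes that they are conditionally independent or individually sufficient [3, 4], or bounds the complexity of the hypothesis class for a fixed split [5, 6]. The first multi-view PAC-Bayes analysis likewise set aside the question of how to split the features [7].

Sun et al. [8] developed PAC-Bayes bounds for the multi-view support vector machine (MvSVM) from a view-consistency prior centered at the expected output of the algorithm. Many of their comparisons use random splits. In some of these the MvSVM outperforms the support vector machine (SVM) on the same features, without any unlabeled data. This raises the question studied here: *what does a random split contribute, and could a single-view learner obtain the same effect?*

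We show that the contribution is an explicit weighting of the features. Our main results are the following.

- The randomly split MvSVM is equivalent to a weighted SVM. Each feature is penalized according to how badly the other features predict it.
- The view-consistency prior of a random split is equivalent to a diagonal prior. Every posterior within the budget for one prior can be imitated under the other with nearly the same budget, training error and test error.
- We locate the thresholds at which the two equivalences fail. Reaching the second one requires a matrix concentration inequality that saves a logarithm over the general bounds for matrix chaos.
- We give a distribution on which a random split outperforms the SVM for every choice of the SVM's regularization parameter, and the weighting accounts for the whole gain.

We know of no earlier characterization of co-regularization under a random split.

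Section 2 fixes the setting and reviews earlier work. Section 3 treats the MvSVM and Section 4 treats the prior. Section 5 gives the examples, and Section 6 concludes. The longer derivations are in the appendices.

## 2. Preliminary Work

We describe the algorithm and the prior, discuss related analyses, and state the concentration results used later.

### 2.1. Multi-view Learning with a Random Split

Let $\mathcal X=\{(x^{(i)},y^{(i)})\}_{i=1}^m$ be a sample with $x^{(i)}\in\mathbb R^n$ and $y^{(i)}\in\{-1,1\}$. Let $X$ be the matrix whose rows are the inputs.

A *split* is a vector $s\in\{-1,1\}^n$, which places feature $j$ in view 1 if $s_j=1$ and in view 2 otherwise. Unless stated otherwise, $s$ is uniform and independent of the data. With $S=\operatorname{diag}(s)$, the disagreement between the views is
$$u_1^\top x_1-u_2^\top x_2=u^\top Sx .$$

The loss $l(\cdot,y)$ is nonnegative, convex and 1-Lipschitz, with $l(0,y)\le1$. The hinge loss is the main example. Write $\hat L(u)=\frac1m\sum_i l(u^\top x^{(i)},y^{(i)})$, and write $L(u)$ for the expected loss under the data distribution $\mathcal D$. Up to a rescaling of its parameters, the MvSVM of [8] returns the minimizer $u_s$ of
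$$\mathcal J_s(u)=\hat L(u)+\lambda_1\|u\|^2+\lambda_2\|ZSu\|^2 .\tag{1}$$
The rows of $Z$ are the inputs on which agreement is imposed. In [8] one has $Z=X$, but $Z$ may also contain unlabeled inputs. We take $\lambda_1>0$ and $\lambda_2\in[0,\infty]$. The value $\lambda_2=\infty$ means the constraint $ZSu=0$, which we call *hard agreement*.

Define
$$M=\Big(I+\frac{\lambda_2}{\lambda_1}Z^\top Z\Big)^{-1},\qquad M_s=SMS,\qquad \Delta=\operatorname{diag}(M_{11},\dots,M_{nn}),\tag{2}$$
and put $\Delta_j=M_{jj}$. Under hard agreement, $M$ is the orthogonal projector onto $\ker Z$. In all cases $0\preceq M\preceq I$, so $M^2\preceq M$ and
$$\sum_k M_{jk}^2\le\Delta_j .\tag{3}$$

For $A\succeq0$, let $\|u\|_{A^{-1}}^2$ equal $u^\top A^+u$ on the range of $A$ and $+\infty$ elsewhere, where $A^+$ is the pseudoinverse. The two penalties in (1) add up to $\lambda_1\|u\|^2_{M_s^{-1}}$.

### 2.2. PAC-Bayes Bounds with View-Consistency Priors

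For a distribution $Q$ over weight vectors, let $E_{Q,\mathcal X}$ and $E_{Q,\mathcal D}$ be the empirical and true errors of the Gibbs classifier $\operatorname{sign}(u^\top x)$, $u\sim Q$. Let $\mathrm{KL}_+(q\|p)$ be the Kullback–Leibler (KL) divergence between Bernoulli distributions if $p>q$, and zero otherwise.

**Theorem 1** (Langford [9, Theorem 5.1])**.** *Let the prior $P$ be independent of the sample. With probability at least $1-\delta$ over $\mathcal X\sim\mathcal D^m$, every $Q$ satisfies*
$$\mathrm{KL}_+(E_{Q,\mathcal X}\|E_{Q,\mathcal D})\le\frac{\mathrm{KL}(Q\|P)+\ln\frac{m+1}{\delta}}{m}.$$

In our notation, the view-consistency priors of [7, 8] are
$$P_s=\mathcal N(\mu,\sigma_1^2M_s),\qquad\text{where now}\quad M=\Big(I+\frac{\sigma_1^2}{\sigma_2^2}\,\mathbb E[xx^\top]\Big)^{-1}.\tag{4}$$
The basic prior of [7] has $\mu=0$, and the stability-based prior of [8] has $\mu=\mathbb E_{\mathcal X}[u_s]$. Hard agreement is the limit $\sigma_2\to0$.

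### 2.3. Previous Analyses of Co-regularization

For a fixed split, co-regularization is a change of kernel, here to $x^\top M_sx'$. This observation is due to Sindhwani and Rosenberg [6], following the complexity calculation of Rosenberg and Bartlett [5]. We start from that kernel and study its dependence on $s$.

McWilliams et al. [10] build two random Nyström views and apply the canonical correlation penalty of [4]. Their guarantee is expressed through the canonical correlations of the resulting views. Ding et al. [11] show that a small agreement penalty helps in a Gaussian factor model with given views. Our results need no generative model, cover every penalty strength, and identify the single-view method that results.

Averaging the *penalty* in (1) over $s$ gives $\lambda_2\sum_j\|Ze_j\|^2u_j^2$, which has the form of the dropout regularizer for least squares [12]. A single random split behaves differently. As we show, the quantity to average is the *kernel*.

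### 2.4. Concentration Inequalities

**Theorem 2** (Boucheron et al. [13, Theorem 6.10], rescaled)**.** *If $q$ is convex and $K$-Lipschitz on $[-1,1]^n$, then $\Pr(q(s)\ge\mathbb Eq(s)+t)\le e^{-t^2/(8K^2)}$ for all $t>0$.*

**Theorem 3** (Tropp [14, Theorem 1.5])**.** *Let $B_1,\dots,B_n$ be fixed $T\times T$ matrices, and let $v=\max\{\|\sum_kB_kB_k^\top\|,\|\sum_kB_k^\top B_k\|\}$. Then $\Pr(\|\sum_ks_kB_k\|\ge t)\le2Te^{-t^2/(2v)}$ for all $t>0$.*

Matrix norms are operator norms unless marked otherwise. For a random matrix $Y$, write $\|Y\|_p=(\mathbb E\|Y\|^p)^{1/p}$. Integrating the tail in Theorem 3 bounds the $p$th moment by $2T(2v)^{p/2}\Gamma(p/2+1)$. Hence
$$\Big\|\sum_ks_kB_k\Big\|_p\le e\sqrt{pv}\qquad\text{for } p\ge\max\{2,\ln2T\}.\tag{5}$$

## 3. Single-view Equivalents for Randomly Split Multi-view Algorithms

We first define the weighted SVM, then state the equivalence, and finally discuss the regularization parameters.

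### 3.1. The Weighted SVM

The *weighted SVM* is the single-view machine with kernel $x^\top\Delta x'$. It returns the minimizer $\bar u$ of
$$\bar{\mathcal J}(u)=\hat L(u)+\lambda_1\|u\|^2_{\Delta^{-1}} .\tag{6}$$

Let $c_j$ be column $j$ of $Z$, and let $Z_{-j}$ contain the other columns. The Cauchy–Schwarz inequality gives $1/\Delta_j=\min\{\|v\|^2_{M^{-1}}:v_j=1\}$, with minimizer $Me_j/\Delta_j$ when $\Delta_j>0$. Therefore
$$\bar{\mathcal J}(u)=\hat L(u)+\sum_{j=1}^n(\lambda_1+r_j)u_j^2,\qquad r_j=\min_b\big\{\lambda_2\|c_j-Z_{-j}b\|^2+\lambda_1\|b\|^2\big\}.\tag{7}$$
The extra penalty $r_j$ is the cost of predicting feature $j$ from the others by ridge regression. Equivalently, $1-\Delta_j$ is the ridge leverage score [15] of column $j$.

### 3.2. The Equivalence

The relevant small parameter is the size of one feature relative to $\sqrt{\lambda_1}$. The derivations for this subsection are in Appendix A.

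**Theorem 4.** *Suppose that $\frac1m\sum_i(x_j^{(i)})^2\le\nu^2$ for every $j$, and put $\varepsilon=\nu/\sqrt{\lambda_1}$. For any labels, any $Z$ and any $\lambda_2\in[0,\infty]$, the following hold:*

*(i) $0\le\mathbb E_s\mathcal J_s(u_s)-\bar{\mathcal J}(\bar u)\le\sqrt2\,\varepsilon$;*

*(ii) $\Pr_s\big(\mathcal J_s(u_s)\le\bar{\mathcal J}(\bar u)-t\big)\le e^{-t^2/(12\varepsilon^2)}$ for every $t>0$;*

*(iii) $\mathbb E_s|\hat L(u_s)-\hat L(\bar u)|\le4\sqrt\varepsilon$;*

*(iv) $\lambda_1\mathbb E_s\|u_s-M_s\Delta^+\bar u\|^2\le\sqrt2\,\varepsilon$.*

The first inequality in (i) holds whatever the value of $\varepsilon$. Thus on every dataset the weighted SVM attains an objective at least as small as the average over splits. By (ii), trying $N$ random splits improves on the weighted SVM by at most $\varepsilon\sqrt{12\ln(N/\delta)}$, with probability at least $1-\delta$. Part (iv) approximates the multi-view weight vector from the single-view one.

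**Corollary 1.** *Suppose that $\|x\|\le1$ and $\|x\|_\infty\le\nu$ almost surely. Then*
$$\mathbb E_{\mathcal X,s}|L(u_s)-L(\bar u)|\le4\sqrt\varepsilon+\frac4{\sqrt{m\lambda_1}} .$$
*Moreover, every such input $x$ satisfies $\mathbb E_s(u_s^\top x-\bar u^\top x)^2\le3\varepsilon/\lambda_1+4\varepsilon^2$.*

When the norm of an input is spread over its features, $\nu$ is of order $n^{-1/2}$. The two risks then agree asymptotically whenever $\lambda_1\min(m,n)\to\infty$.

For $Z=X$, parts (i) and (iii) extend with larger constants to two common variants:

- Each view has its own loss, $\frac12[l(2u_1^\top x_1,y)+l(2u_2^\top x_2,y)]$. The equivalent machine is unchanged.
- The split is unbalanced, with independent signs of mean $\theta$. The equivalent machine then uses $\theta^2M+(1-\theta^2)\Delta$ in place of $\Delta$.

### 3.3. Remarks on the Roles of $\lambda_1$ and $\lambda_2$

**The weights measure redundancy.** Suppose that $Z^\top Z=\Psi+H$, where $\Psi=\operatorname{diag}(\psi_j)\succeq0$ represents feature-specific noise and $H\succeq0$ has rank $k$. For finite $\lambda_2$, put $A=I+(\lambda_2/\lambda_1)\Psi$. The matrix $I-A^{1/2}MA^{1/2}$ has rank at most $k$ and eigenvalues in $[0,1]$. Its diagonal entries $t_j$ therefore satisfy
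$$\Delta_j=\frac{\lambda_1(1-t_j)}{\lambda_1+\lambda_2\psi_j},\qquad t_j\ge0,\qquad\sum_jt_j\le k .$$
For $k\ll n$, most features receive a penalty close to $\lambda_1+\lambda_2\psi_j$. A random split thus penalizes the noise variance of a feature, whereas dropout penalizes its total second moment. Estimating feature-specific variance by regression on the other features is classical in factor analysis [16].

**Agreement does not act as a uniform ridge penalty.** Theorem 9 of [8] states a stability bound proportional to $1/(\lambda_1+\lambda_2R^2)$, where $R=\sup\|x\|$. We do not use that bound, and it cannot hold as stated. For identical views, the SVM solution has zero disagreement and solves (1) for every $\lambda_2$, so its stability coefficient does not vanish as $\lambda_2\to\infty$. In (7) the increment $r_j$ depends on the feature, and it is at most $\lambda_1$ for a duplicated feature.

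## 4. Single-view Equivalents for View-Consistency Priors

Theorem 4 relies on convexity. A PAC-Bayes bound involves the classification error and an arbitrary posterior, which may be chosen after the split and the labels are seen. We now show that even this freedom does not distinguish $P_s$ from the diagonal prior
$$\bar P=\mathcal N(\mu,\sigma_1^2\Delta).$$

### 4.1. The Equivalence for All Posteriors

Posteriors are compared through their outputs at a resolution $\omega>0$. Let $Q^x$ be the law of $u^\top x+\omega\zeta$, where $u\sim Q$ and $\zeta\sim\mathcal N(0,1)$ are independent. For an input distribution $\Pi$, define
$$\operatorname{dist}_\omega(Q,Q')=\mathbb E_{x\sim\Pi}\,\mathrm{TV}(Q^x,Q'^x),$$
where TV is the total variation distance.

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Fix any $0\preceq M\preceq I$ and any distribution $\Pi$ on $\{\|x\|_\infty\le\nu\}$. Let $\kappa\ge1$ and $\eta,\delta\in(0,1)$ satisfy*
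$$\frac{\sigma_1^2\nu^2}{\omega^2}\,\kappa\ln\frac{2\kappa}{\eta\delta}\le c\,\eta^6 .\tag{8}$$
*With probability at least $1-\delta$ over the split, for every center $\mu$ and every $Q$ with $\mathrm{KL}(Q\|P_s)\le\kappa$, there is a $Q'$ such that*
$$\mathrm{KL}(Q'\|\bar P)\le(1+\eta)\kappa,\qquad\operatorname{dist}_\omega(Q,Q')\le\eta .$$
*On the same event, the statement also holds with $P_s$ and $\bar P$ exchanged.*

Let $E^\omega_{Q,\mathcal X}$ and $E^\omega_{Q,\mathcal D}$ be the errors of the classifier $\operatorname{sign}(u^\top x+\omega\zeta)$.

**Corollary 2.** *Fix a sample, assume that all inputs satisfy $\|x\|_\infty\le\nu$, and assume (8). With probability at least $1-\delta$ over the split, every $Q$ with $\mathrm{KL}(Q\|P_s)\le\kappa$ has a counterpart $Q'$ with $\mathrm{KL}(Q'\|\bar P)\le(1+\eta)\kappa$ and*
$$|E^\omega_{Q',\mathcal X}-E^\omega_{Q,\mathcal X}|\le2\eta,\qquad E_{Q',\mathcal X}\le\Pr_{u\sim Q,\,(x,y)\sim\mathcal X}(yu^\top x\le\gamma)+3\eta,$$
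*where $\gamma=2\omega\sqrt{2\ln(1/\eta)}$. The same $Q'$ satisfies both inequalities with $\mathcal D$ in place of $\mathcal X$. The two priors may again be exchanged.*

*Proof.* Apply Theorem 5 with $\Pi$ equal to the average of the empirical and true input distributions. Under each of these, the mean total variation distance is at most $2\eta$, which gives the first inequality. For the second, compare the probabilities of the event $y(u^\top x+\omega\zeta)\le\gamma/2$ under $Q$ and $Q'$. Adding the noise and removing it each cost at most $\Pr(\omega\zeta>\gamma/2)\le\eta/2$. ∎

Suppose that $\nu=O(n^{-1/2})$, $\sigma_1$ is fixed and $\kappa=o(n/\ln n)$. Then $\eta$, $\delta$, $\omega$ and $\gamma$ can all tend to zero. In this range, any bound that Theorem 1 yields from a random split is matched by a diagonal prior, up to a vanishing margin and vanishing errors. The center is the same for both priors, so the conclusion concerns the view-consistency factor and also covers the stability-based prior of [8].

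### 4.2. Transferring a Posterior between Priors

The posterior $Q$ acts as a teacher that reports noisy outputs at random inputs. The new posterior is obtained by updating the other prior on these reports. We need three lemmas.

The first shows that the two priors induce nearly the same covariance on the reports. Its proof is in Appendix B.

**Lemma 1.** *Let $0\preceq M\preceq I$. Let $W\in\mathbb R^{n\times T}$ have rows $w_j^\top$ with $\|w_j\|^2\le\tau$, and suppose that $W^\top\Delta W\preceq I$. For $p\ge\max\{2,\ln2T\}$,*
$$\|W^\top(M_s-\Delta)W\|_p\le2a(1+a),\qquad a=4e\sqrt{\tau p}.$$

For $\tau\le1$, the iterated noncommutative Khintchine inequality [17, Theorem 2.4] bounds the expected norm of this matrix by $O(\sqrt\tau\ln(T+n))$. This would cover only $\kappa=o(n/\ln^2n)$. Lemma 1 reaches the sharp range by applying a self-bounding argument in the style of Rudelson [18] twice.

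For a tuple $\mathbf x=(x_1,\dots,x_T)$ of inputs, let $Q^{\mathbf x}$ be the joint law of the reports $o_t=u^\top x_t+\omega\zeta_t$. Here a single $u\sim Q$ is used and the noises are independent. The next two lemmas are proved in Appendix C.

**Lemma 2.** *Let $P$ be any prior. Suppose that $\mathrm{KL}(Q^{\mathbf x}\|P^{\mathbf x})\le\kappa'$ with probability at least $1-\beta$ over $\mathbf x\sim\Pi^T$. Then some $Q'$ satisfies*
$$\mathrm{KL}(Q'\|P)\le\kappa',\qquad\operatorname{dist}_\omega(Q,Q')\le\beta+\sqrt{\kappa'/(2T)} .$$

This adapts the chain-rule argument used for Bayesian predictive distributions [19] and for correlation rounding [20]. It does not require $\mathrm{KL}(Q\|P)$ to be finite.

**Lemma 3.** *Let $N_0,N_1$ be Gaussian distributions on $\mathbb R^T$ with a common mean and nonsingular covariances $C_0,C_1$. Suppose that $C_1^{-1}C_0$ has eigenvalues $1+\phi_t$ with $|\phi_t|\le b/2$, where $0<b\le1$. Then every distribution $R$ satisfies*
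$$\mathrm{KL}(R\|N_1)\le(1+b)\,\mathrm{KL}(R\|N_0)+\frac1b\sum_t\phi_t^2 .$$

*Proof of Theorem 5.* Put $T=\lceil4\kappa/\eta^2\rceil\le5\kappa/\eta^2$. Fix a tuple $\mathbf x$ and let $U$ be the matrix with rows $x_t^\top$. The Gaussians $\bar P^{\mathbf x}$ and $P_s^{\mathbf x}$ have a common mean, and their covariances are
$$C=\sigma_1^2U\Delta U^\top+\omega^2I,\qquad C_s=\sigma_1^2UM_sU^\top+\omega^2I .$$
The matrix $W=\sigma_1U^\top C^{-1/2}$ satisfies the hypotheses of Lemma 1 with $\tau=T\sigma_1^2\nu^2/\omega^2$, and
$$F:=C^{-1/2}(C_s-C)C^{-1/2}=W^\top(M_s-\Delta)W .$$

Take $p=\ln(2T/(\eta\delta))$, so that $2\le p\le4\ln(2\kappa/(\eta\delta))$. By (8), $\tau p\le20c\eta^4$. For small enough $c$, Lemma 1 gives $e\|F\|_p\le\eta^2/10$. Markov's inequality then yields
$$\Pr_s(\|F\|>\eta^2/10)\le e^{-p}\le\eta\delta/2 .$$

Call $\mathbf x$ *good* for $s$ if $\|F\|\le\eta^2/10$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$ over $s$, the good tuples have $\Pi^T$-probability at least $1-\eta/2$. Fix such a split. This event involves neither $Q$ nor $\mu$.

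For a good tuple, the eigenvalues of both $C^{-1}C_s$ and $C_s^{-1}C$ are within $\eta^2/5$ of one. If $\mathrm{KL}(Q\|P_s)\le\kappa$, data processing gives $\mathrm{KL}(Q^{\mathbf x}\|P_s^{\mathbf x})\le\kappa$. Lemma 3 with $b=\eta/2$ then gives
$$\mathrm{KL}(Q^{\mathbf x}\|\bar P^{\mathbf x})\le\Big(1+\frac\eta2\Big)\kappa+\frac2\eta\cdot\frac{T\eta^4}{25}\le(1+\eta)\kappa .$$
Lemma 2 now provides $Q'$ with the required divergence and with $\operatorname{dist}_\omega(Q,Q')\le\eta/2+\sqrt{\kappa/T}\le\eta$. The argument is identical when the priors are exchanged. ∎

## 5. Examples

We evaluate the results on explicit distributions. Two families show that the thresholds are sharp, and a third shows a gain from random splitting. The loss is the hinge loss throughout.

### 5.1. Duplicated Features

Let $n=2d$ and $x=(z,z)/\sqrt2$, where the vectors $z$ span $\mathbb R^d$, and impose hard agreement. Then $M$ projects onto $\{(v,-v):v\in\mathbb R^d\}$ and $\Delta=I/2$. We have $u^\top x=w^\top z$ with $w_j=(u_j+u_{j+d})/\sqrt2$. Call coordinate $j$ *separated* if its two copies lie in different views. These events are independent and have probability $1/2$.

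The MvSVM uses only the separated coordinates, with penalty $\lambda_1\|w\|^2$. The weighted SVM uses all coordinates, with penalty $2\lambda_1\|w\|^2$.

For the priors, take $\mu=0$ and $\sigma_1=1$. The $w_j$ are independent under both. Under $P_s$, they are standard normal on separated coordinates and zero elsewhere. Under $\bar P$, they are all $\mathcal N(0,1/2)$.

### 5.2. Tightness

**Theorem 6.** *There are samples with $\|x\|\le1$ and $\|x\|_\infty\le\nu=n^{-1/2}$ that have the following properties.*

*(a) For every even $n$ and every $\lambda_1$, one has $\hat L(u_s)-\hat L(\bar u)\ge\min\{1,\varepsilon^2/2\}$ with probability at least $1/2$.*

*(b) For $\lambda_1=1/32$ and all large even $n$, one has $\mathbb E_s\mathcal J_s(u_s)-\bar{\mathcal J}(\bar u)\ge\varepsilon/25$.*

Thus the condition $\varepsilon\to0$ cannot be relaxed, and the rate in Theorem 4(i) is optimal.

*Proof.* (a) Let $z$ range over $\{\pm d^{-1/2}\}^d$, with $y=\operatorname{sign}(z_1)$. By symmetry and uniqueness of the minimizer, both machines use only $w_1$. In terms of the margin $t=w_1/\sqrt d$, the weighted objective is $(1-t)_++t^2/\varepsilon^2$. Hence $\hat L(\bar u)=1-\min\{1,\varepsilon^2/2\}$. If coordinate 1 is not separated, then $\hat L(u_s)=1$.

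(b) Let $z$ range over $\{0,d^{-1/2}\}^d$, with all labels $+1$. Here $\varepsilon=4/\sqrt d$. Let $\bar\xi_N$ be the mean of $N$ independent uniform signs and put $\rho_N=\mathbb E|\bar\xi_N|$. Then $N\rho_N^2\le1$ and $\rho_N\sim\sqrt{2/(\pi N)}$.

Suppose that $N\ge1$ coordinates are separated. By symmetry the MvSVM gives them equal weights. If its mean margin is $t$, the margin is distributed as $t(1+\bar\xi_N)$ and the penalty is $dt^2/(8N)$. Apply $(v)_+\ge\chi v$ with $\chi=(1-\operatorname{sign}\bar\xi_N)/2$, where $\operatorname{sign}0=0$. This gives
$$\mathcal J_s(u_s)\ge\min_t\Big\{\frac12-\frac t2(1-\rho_N)+\frac{dt^2}{8N}\Big\}=\frac12-\frac N{2d}(1-\rho_N)^2 .$$
For $N=0$ the objective is 1, which exceeds $1/2$. Since $N\sim\mathrm{Bin}(d,1/2)$,
$$\mathbb E_s\mathcal J_s(u_s)\ge\frac14+\frac{1-o(1)}{\sqrt{\pi d}} .$$
For the weighted SVM, equal weights with mean margin one give
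$$\bar{\mathcal J}(\bar u)\le\frac14+\frac{\rho_d}2=\frac14+\frac{1+o(1)}{\sqrt{2\pi d}} .$$
The claim follows because $(1-2^{-1/2})/(4\sqrt\pi)>1/25$. ∎

The next result shows that Theorem 5 fails in both directions when the budget is a small constant multiple of $n/\ln n$.

**Theorem 7.** *For every $a>0$ there is a $c_a>0$ with the following property. For infinitely many $n$ there are an input distribution $\Pi$ on $\{\pm n^{-1/2}\}^n$ and a budget $\kappa\le2a^2n/\ln n$ as follows. Take the priors with $\mu=0$, $\sigma_1=1$ and hard agreement. With probability tending to one over the split, for each ordering $(P,P')$ of the two priors, some $Q$ with $\mathrm{KL}(Q\|P)=\kappa$ satisfies*
$$\operatorname{dist}_1(Q,Q')\ge c_a\quad\text{whenever}\quad\mathrm{KL}(Q'\|P')\le\tfrac32\kappa .$$

*Proof.* Divide $d=kr$ coordinates into $k=4^r$ groups of size $r$, and put $\kappa=a^2k$. Since $\ln n\le r\ln8$, we have $k\le2n/\ln n$.

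With probability $1/2$, draw $z$ uniformly from $\{\pm d^{-1/2}\}^d$. This component ensures that the vectors $z$ span $\mathbb R^d$. Otherwise draw independent uniform signs $\xi_1,\dots,\xi_k$ and set $z_j=\xi_g/\sqrt d$ throughout group $g$. It suffices to bound the distance from below on this second component.

On that component the noisy output is $o=\sum_gf_g\xi_g+\zeta$, where $f_g=d^{-1/2}\sum_{j\in g}w_j$. Under $\bar P$, each $f_g$ has variance $1/(2k)$. Under $P_s$, its variance is $1/k$ times the separated fraction of the group. With probability at least $1-2e^{-2^r}$, one group has no separated coordinate and another is fully separated.

*From $\bar P$ to $P_s$.* Let $g$ have no separated coordinate. Translate $\bar P$ along this group so that $f_g$ has mean $a$, which costs divergence $\kappa$. Then $\Pr(\xi_go>0)=\Phi(a\sqrt{2/3})$, where $\Phi$ is the normal distribution function. Every $Q'$ of finite divergence from $P_s$ has $f_g=0$ almost surely, so it gives this event probability $1/2$.

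*From $P_s$ to $\bar P$.* Let $g$ be fully separated. Translate $P_s$ along this group so that $f_g$ has mean $\sqrt2a$, which again costs $\kappa$. Suppose that $\mathrm{KL}(Q'\|\bar P)\le\frac32\kappa$. Apply the Donsker–Varadhan inequality
$$\mathbb E_{Q'}H\le\mathrm{KL}(Q'\|\bar P)+\ln\mathbb E_{\bar P}e^H$$
to multiples of $f_g$ and to $H=\frac k2\sum_hf_h^2$. This gives
$$\mathbb E_{Q'}f_g\le\sqrt{3/2}\,a,\qquad\mathbb E_{Q'}\sum_hf_h^2\le3a^2+1 .$$
The means of $\xi_go$ under the two posteriors therefore differ by at least $(\sqrt2-\sqrt{3/2})a$, while both second moments are at most $3a^2+2$. By the Cauchy–Schwarz inequality, the two laws of $(\xi,o)$ are at total variation distance at least
$$\frac{(\sqrt2-\sqrt{3/2})^2a^2}{4(3a^2+2)} .$$
In both directions, the distance between the joint laws equals the mean distance between the conditional laws of $o$ given $\xi$. This proves the claim. ∎

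### 5.3. Random Splits vs. the Unweighted SVM

Let $z\sim\mathcal N(0,I_d)$ and $y=\operatorname{sign}(z_1)$. The input consists of $r\ge2$ copies of $z_1$ followed by $z_2,\dots,z_d$, so all features have the same variance. Take $m=d$, $Z=X$ and hard agreement.

Almost surely, $\ker X$ consists of the vectors that are supported on the copies and sum to zero. Hence $\Delta_j=1-1/r$ on the copies and $\Delta_j=0$ elsewhere. The weighted SVM outputs a positive multiple of $z_1$ and has zero classification error. The MvSVM does the same unless all copies fall in one view, which has probability $2^{1-r}$.

For every $\lambda_1$, the unweighted SVM returns $\sum_i\alpha_iy^{(i)}x^{(i)}$ with $\alpha\ge0$ and $\alpha\neq0$. As $d\to\infty$, the coefficient of $z_1$ in its output is at most $(1+o(1))r\sqrt d\,\|\alpha\|$ with probability tending to one. The remaining coefficients form the vector $A\alpha$, where $A$ is a standard Gaussian $(d-1)\times d$ matrix.

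Gordon's inequality [21] states that, for a closed set $\mathcal A$ of unit vectors and $g\sim\mathcal N(0,I_d)$,
$$\min_{\alpha\in\mathcal A}\|A\alpha\|\ge\sqrt{d-2}-\mathbb E\max_{\alpha\in\mathcal A}g^\top\alpha-t$$
with probability at least $1-e^{-t^2/2}$. For the nonnegative unit vectors, the expectation is at most $\sqrt{d/2}$. The classification error is the angle to $e_1$ divided by $\pi$, and $1-2^{-1/2}>1/4$. So with probability tending to one, the SVM has error at least $\pi^{-1}\arctan(1/(4r))$ for all $\lambda_1$ simultaneously.

The random split therefore lowers the expected error from order at least $1/r$ to at most $2^{1-r}$, and the weighting alone lowers it to zero.

## 6. Conclusion

Co-regularizing over a random split penalizes each feature by the cost of predicting it from the others. When no feature is large, this weighting accounts for the objective and risk of the MvSVM and for the PAC-Bayes bounds obtainable from the view-consistency prior. The conditions $\lambda_1\gg1/n$ and $\kappa\ll n/\ln n$ are both sharp. Within these ranges, a gain over the unweighted SVM is not evidence of multi-view structure, and the weighted SVM (7) is the appropriate baseline.

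Our results concern two views and linear kernels. Apart from the first inequality of Theorem 4(i), they are uninformative for datasets with only a few features. We have not shown that the exponent in Theorem 4(iii) or the power of $\eta$ in (8) is optimal. It would be interesting to find the corresponding weights for more than two views.

## A. Derivation of Theorem 4 and Corollary 1

Write $\lambda=\lambda_1$. By optimality of $\bar u$, there is a subgradient $-g\in\partial\hat L(\bar u)$ such that $\bar u=\Delta h$, where $h=g/(2\lambda)$. It has the form $g=\frac1m\sum_i\alpha_ix^{(i)}$ with $|\alpha_i|\le1$. Together with $\bar{\mathcal J}(\bar u)\le\bar{\mathcal J}(0)\le1$, this gives
$$\|h\|_\infty\le\frac\nu{2\lambda},\qquad\lambda h^\top\Delta h\le1 .\tag{9}$$

Define $v_s=M_sh$. If $\Delta_j=0$, then column $j$ of $M$ vanishes, so $v_s=M_s\Delta^+\bar u$. Also $\mathbb E_sv_s=\bar u$. Unbiased comparison vectors of this kind are familiar from the analysis of random features [22].

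The products $s_js_k$ with $j<k$ are orthonormal, so
$$\mathbb E_s\big(x^\top(v_s-\bar u)\big)^2=\sum_{j<k}M_{jk}^2(x_jh_k+x_kh_j)^2\le2\sum_{j,k}M_{jk}^2x_j^2h_k^2 .\tag{10}$$
Averaging over the sample and using (3) and (9), we obtain
$$\frac1m\sum_i\mathbb E_s\big(x^{(i)\top}(v_s-\bar u)\big)^2\le2\nu^2h^\top\Delta h\le2\varepsilon^2 .\tag{11}$$

Introduce a Bregman divergence and a centered random variable,
$$B(u)=\hat L(u)-\hat L(\bar u)+g^\top(u-\bar u)\ge0,\qquad Y_s=\lambda h^\top(M_s-\Delta)h=\tfrac12g^\top(v_s-\bar u).$$
For $u$ in the range of $M_s$, we have
$$\lambda\|u-v_s\|^2_{M_s^{-1}}=\lambda\|u\|^2_{M_s^{-1}}-g^\top u+\lambda h^\top M_sh .$$
Since $g^\top\bar u=2\lambda h^\top\Delta h$, this gives the identity
$$\mathcal J_s(u)=\bar{\mathcal J}(\bar u)-Y_s+B(u)+\lambda\|u-v_s\|^2_{M_s^{-1}} .\tag{12}$$
Let $G_s$ be the sum of the last two terms at $u=u_s$. Comparison with $u=v_s$ shows that $0\le G_s\le B(v_s)$. By unbiasedness, the Lipschitz property and (11),
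$$\mathbb E_sG_s\le\mathbb E_s\hat L(v_s)-\hat L(\bar u)\le\sqrt2\,\varepsilon .\tag{13}$$

**Parts (i) and (iv).** These follow from (12), (13), $\mathbb E_sY_s=0$ and $M_s\preceq I$.

**Part (ii).** The event is empty if $t>1$, so let $t\le1$. By (12) the event implies $Y_s\ge t$. The function $q(s)=\sqrt\lambda\,\|M^{1/2}Sh\|$ is convex, and it is $(\varepsilon/2)$-Lipschitz by (9). Put $q_0^2=\mathbb Eq^2\le1$, so that $Y_s=q^2-q_0^2$. Then $Y_s\ge t$ implies
$$q\ge\sqrt{q_0^2+t}\ge\mathbb Eq+\frac t{1+\sqrt2}.$$
Theorem 2 gives the claim, because $2(1+\sqrt2)^2\le12$.

**Part (iii).** We have
$$\hat L(u_s)-\hat L(\bar u)=B(u_s)-2Y_s-g^\top(u_s-v_s).$$
By (13) and (11), each of the first two terms has expected absolute value at most $\sqrt2\varepsilon$. The third is at most $2\sqrt{\lambda h^\top M_sh}\,\sqrt{G_s}$ in absolute value, and this has expectation at most $2(\sqrt2\varepsilon)^{1/2}$. The total is at most $4\sqrt\varepsilon$ when $\varepsilon\le1/16$. For larger $\varepsilon$ the claim is immediate, since both losses lie in $[0,1]$.

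**Corollary 1.** Both solutions lie in the ball of radius $\lambda^{-1/2}$. By symmetrization and contraction [13, Chapter 11], the suprema of $L-\hat L$ and of $\hat L-L$ over this ball each have expectation at most $2/\sqrt{m\lambda}$. Combining this with (iii) proves the first claim. For the second, write $u_s-\bar u=(u_s-v_s)+(v_s-\bar u)$. Apply (iv) to the first term and (10) to the second, noting that the right side of (10) is at most $2\varepsilon^2$.

**The two variants.** Let $Z=X$. If $\Delta_j>0$, the vector $Me_j/\Delta_j$ minimizes $\lambda_1\|v\|^2+\lambda_2\|Xv\|^2$ subject to $v_j=1$, and its norm is at least one. Comparison with $e_j$ gives
$$\|XMe_j\|\le\Delta_j\|Xe_j\|\le\Delta_j\sqrt m\,\nu ,\tag{14}$$
which also holds when $\Delta_j=0$.

With separate losses, the two outputs are $u^\top x\pm u^\top Sx$. The new loss therefore exceeds $l(u^\top x,y)$ by an amount in $[0,|u^\top Sx|]$. We have $\mathbb E_s(v_s^\top Sx)^2=\sum_jh_j^2(Mx)_j^2$, whose sample average is at most $\varepsilon^2$ by (14). If this nonnegative excess is included in $G_s$, then (13) holds with $\sqrt2+1$ in place of $\sqrt2$.

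For signs of mean $\theta$, define $\bar u$ and $h$ using $\bar M=\mathbb E_sM_s=\theta^2M+(1-\theta^2)\Delta$. Only (11) needs a new proof. With $N=M-\Delta$, the Efron–Stein inequality gives
$$\operatorname{Var}(x^\top M_sh)\le2(1-\theta^2)\sum_j\mathbb E_s\big[x_j^2(NSh)_j^2+h_j^2(NSx)_j^2\big].$$
Here $\mathbb E_s\|NSh\|^2\le2h^\top\bar Mh+2h^\top\Delta h$. Moreover,
$$\mathbb E_s(NSx)_j^2=\theta^2(Nx)_j^2+(1-\theta^2)\sum_kN_{jk}^2x_k^2,$$
whose sample average is at most $4\nu^2\Delta_j$ by (3) and (14). Since $(1-\theta^2)\Delta\preceq\bar M$, inequality (11) holds with right side $16\varepsilon^2$. ∎

## B. Proof of Lemma 1

Primes denote quantities computed from an independent copy $s'$ of $s$. We use the standard decoupling inequality [23, Section 6.1]
$$\Big\|\sum_{j\ne k}s_js_kA_{jk}\Big\|_p\le4\Big\|\sum_{j,k}s_js_k'A_{jk}\Big\|_p .\tag{15}$$
To verify it for matrices, write the left sum as $4\,\mathbb E_J\sum_{j\in J,k\notin J}s_js_kA_{jk}$, where $J$ is a uniform random subset. For fixed $J$, replacing $s_k$ by $s_k'$ preserves the law of the inner sum. The result is the conditional expectation of the right sum given $(s_j)_{j\in J}$ and $(s_k')_{k\notin J}$. Jensen's inequality gives (15).

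Put
$$F=W^\top(M_s-\Delta)W,\qquad b_j=\sum_ks_kM_{jk}w_k,\qquad G=\sum_j\|b_j\|^2w_jw_j^\top .$$

**Bounding $G$.** By (3), $\mathbb E\|b_j\|^2\le\tau\Delta_j$, so $\mathbb EG\preceq\tau I$. The matrix $G$ is a quadratic form in $s$, and $G-\mathbb EG$ is its off-diagonal part. The decoupled form is
$$\sum_j\langle b_j,b_j'\rangle w_jw_j^\top=\sum_ks_kB_k,\qquad B_k=\sum_jM_{jk}\langle w_k,b_j'\rangle w_jw_j^\top .$$
Fix $v\in\mathbb R^T$ and let $H_j=\langle w_j,v\rangle\,w_j(b_j')^\top$. Then $B_kv=\big(\sum_jM_{kj}H_j\big)w_k$. Writing $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, we obtain
$$\sum_k\|B_kv\|^2\le\tau\sum_k\Big\|\sum_jM_{kj}H_j\Big\|_{\mathrm F}^2\le\tau\sum_j\|H_j\|_{\mathrm F}^2\le\tau^2\,v^\top G'v .$$
The middle step applies $\|M\|\le1$ to each matrix entry separately. The $B_k$ are symmetric, so $\sum_kB_k^2\preceq\tau^2G'$.

Apply (15), and then (5) conditionally on $s'$. This gives
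$$\|G\|_p\le\tau+4e\tau\sqrt{p\|G\|_p}.$$
Thus $g=\|G\|_p/\tau$ satisfies $g\le1+a\sqrt g$, and so $\sqrt g\le1+a$.

**Bounding $F$.** We have $F=\sum_{j\ne k}s_js_kM_{jk}w_jw_k^\top$, whose decoupled form is $\sum_js_jw_j(b_j')^\top$. Conditionally on $s'$, the two variance matrices in Theorem 3 are $G'$ and
$$\sum_j\|w_j\|^2b_j'(b_j')^\top\preceq\tau W^\top S'M^2S'W\preceq\tau W^\top M_{s'}W\preceq\tau(1+\|F'\|)I .$$
By (15) and (5), the quantity $f=\|F\|_p$ satisfies $f\le a\sqrt{g+1+f}$. Solving this inequality gives
$$f\le a^2+a\sqrt{g+1}\le a^2+a(2+a)=2a(1+a).\qquad∎$$

## C. Proofs of Lemmas 2 and 3

**Lemma 2.** For each prefix $\mathbf x_{<t}=(x_1,\dots,x_{t-1})$, define a distribution $Q_t$ over weight vectors as follows.

- If $\mathrm{KL}(Q^{\mathbf x_{<t}}\|P^{\mathbf x_{<t}})\le\kappa'$, draw reports $o_{<t}\sim Q^{\mathbf x_{<t}}$. Then draw $u$ from the Bayesian posterior of $P$ given these reports.
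- Otherwise, set $Q_t=P$.

The Bayesian update maps $P^{\mathbf x_{<t}}$ back to $P$. By data processing, $\mathrm{KL}(Q_t\|P)\le\kappa'$ in both cases. Let $Q'$ be the average of $Q_t$ over a uniform $t\in\{1,\dots,T\}$ and over $\mathbf x_{<t}\sim\Pi^{t-1}$. Convexity gives $\mathrm{KL}(Q'\|P)\le\kappa'$.

Consider a tuple with $\mathrm{KL}(Q^{\mathbf x}\|P^{\mathbf x})\le\kappa'$. All its prefixes fall under the first case. The laws $Q^{x_t}$ and $Q_t^{x_t}$ are then the averages, over the same $o_{<t}\sim Q^{\mathbf x_{<t}}$, of the conditional laws of $o_t$ under $Q^{\mathbf x}$ and $P^{\mathbf x}$ respectively. Joint convexity and the chain rule give
$$\sum_{t=1}^T\mathrm{KL}(Q^{x_t}\|Q_t^{x_t})\le\mathrm{KL}(Q^{\mathbf x}\|P^{\mathbf x})\le\kappa' .$$
By the Pinsker and Cauchy–Schwarz inequalities,
$$\frac1T\sum_t\mathrm{TV}(Q^{x_t},Q_t^{x_t})\le\sqrt{\kappa'/(2T)} .$$
For all other tuples the left side is at most one. Finally, $x_t$ is independent of its prefix and total variation is convex. Hence $\operatorname{dist}_\omega(Q,Q')$ is at most the expectation of the left side over $\mathbf x\sim\Pi^T$. ∎

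**Lemma 3.** Choose coordinates $z$ in which $N_0$ is standard and $N_1$ has diagonal covariance. Then
$$\ell(z):=\ln\frac{dN_0}{dN_1}(z)=\frac12\sum_t\big(\phi_tz_t^2-\ln(1+\phi_t)\big).$$
Using $-\ln(1-v)\le v+v^2$ for $|v|\le1/2$, we get
$$\ln\mathbb E_{N_0}e^{\ell/b}=\sum_t\Big[-\frac12\ln\Big(1-\frac{\phi_t}b\Big)-\frac1{2b}\ln(1+\phi_t)\Big]\le\frac1{b^2}\sum_t\phi_t^2 .$$
We may assume that $\mathrm{KL}(R\|N_0)$ is finite. The Donsker–Varadhan inequality gives $\mathbb E_R\ell\le b\,\mathrm{KL}(R\|N_0)+b^{-1}\sum_t\phi_t^2$. The lemma follows from $\mathrm{KL}(R\|N_1)=\mathrm{KL}(R\|N_0)+\mathbb E_R\ell$. ∎
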